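# On obstructions to distribution-free generalized symmetric covariances of random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoeffding's $D$ is a U-statistic that is distribution-free and has local power against every form of dependence between two random variables. For random vectors, Shi, Hallin, Drton and Han obtain such tests by evaluating a generalized symmetric covariance (GSC) at center-outward ranks and signs. We ask whether a better choice of kernel could make the rank transformation unnecessary, and we find two obstructions. In dimension at least two, no kernel that is continuous away from ties yields a nondegenerate distribution-free null limit. Studentization can produce one only if the test responds locally to finitely many functions of the vector. In dimension at least three, no orthogonally invariant kernel, however irregular, combines a distribution-free limit with local power against all alternatives. The proofs rest on a Borsuk–Ulam theorem and on Ramsey's theorem, respectively. We also show that multivariate rank-based distance covariance has no unbiased estimator, and hence is not itself a GSC.

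## 1 Introduction

On the real line, the ranks within a subsample are determined by the ranks within the whole sample. A statistic built from comparisons of a few observations at a time can therefore be distribution-free. This paper examines whether the same can be achieved for random vectors.

### 1.1 Testing independence with and without a rank transformation

The statistics of Hoeffding (1948), Blum et al. (1961) and Bergsma and Dassios (2014) share an algebraic form, identified by Weihs et al. (2018). Shi et al. (2022b) enlarged this form to the class of *generalized symmetric covariances* (GSCs). The class contains distance covariance (Székely et al., 2007), HSIC (Gretton et al., 2005), and the projection-averaging measures of Zhu et al. (2017) and Kim et al. (2020). Each GSC is estimated by a U-statistic, the *sample GSC* (SGSC).

Shi et al. (2022b) note that none of their multivariate examples is distribution-free. Building on Shi et al. (2022a) and Deb and Sen (2023), they remedy this by first transporting the data to a grid, as in Hallin et al. (2021). Yet the kernels of a GSC are arbitrary functions of any number of points. So is there a multivariate SGSC that is distribution-free by itself, at least asymptotically?

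### 1.2 Properties under consideration

We consider four properties, made precise in Section 2.

1. *Distribution-freeness*, required only of the null limit, and possibly only up to scale.
2. *Continuity* of the kernels at tuples of distinct points.
3. *Orthogonal invariance* of the kernels.
4. *Local power* against all quadratic mean differentiable dependence alternatives.

In the univariate case, Hoeffding's $D$ has all four.

### 1.3 Contribution of this paper

Properties 1, 2 and 4 are incompatible as soon as one vector has dimension at least two. Without the freedom to rescale, 1 and 2 are already incompatible (Theorem 3.2). This follows from a more general fact: for a family of centered kernels that depends continuously on the underlying law, every spectral gap can be made arbitrarily small (Theorem 3.1). Another consequence is that no multivariate probability integral transform is jointly continuous in the law and the point.

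Properties 1, 3 and 4 are incompatible as soon as one vector has dimension at least three, with no continuity assumed (Theorem 4.2). In the plane we prove this under a mild additional condition.

Finally, Shi et al. (2022b, Remark 4.1) recall that univariate rank-based distance covariance is again a GSC, and leave the general case undecided. Theorem 5.1 shows that it is not a GSC in any higher dimension.

It is well known that the null limits of particular multivariate statistics depend on the marginals. This is usually handled by permutation or by estimating eigenvalues; see Edelmann (2026) for recent work. We know of no earlier result that excludes all kernels of all orders.

Several tools are borrowed. Lemma A.1 extends a Borsuk–Ulam theorem of Gromov (2003); see Memarian (2011), and Blagojević and Ziegler (2014) for related results. The reduction of a homogeneous structure to a linear order is classical (Cameron, 1976), and has probabilistic counterparts in Ackerman et al. (2017) and Coregliano and Razborov (2023). Section 5 uses the fact that estimable functionals are polynomial along mixtures (Bickel and Lehmann, 1969).

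**Outline of the paper.** Section 2 turns the question into a spectral one. Sections 3 and 4 treat continuous and invariant kernels, and Section 5 treats rank-based distance covariance. The appendix contains the proofs.

**Notation.** Let $[m]=\{1,\dots,m\}$, and let $\mathcal P_d$ be the class of compactly supported absolutely continuous laws on $\mathbb R^d$. Restricting attention to this class only strengthens our negative results. For a closed ball $K$, let $\mathcal N(K)$ and $\mathcal P(K)$ be the nonatomic and the absolutely continuous laws on $K$, with the weak topology. We write $L_0^2(P)$ for the centered elements of $L^2(P)$, $T\sharp P$ for a push-forward, and $\rightsquigarrow$ for convergence in distribution.

## 2 Generalized symmetric covariances and their null spectra

Let $m\ge4$ and $H_*=\{(1),(1\,4),(2\,3),(1\,4)(2\,3)\}$. Throughout, the kernels $f_k:(\mathbb R^{d_k})^m\to\mathbb R_{\ge0}$, $k=1,2$, are Borel, bounded on bounded sets, and invariant under the permutation $(1\,2)(3\,4)$ of their arguments. This covers all multivariate examples of Shi et al. (2022b). Put
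$$\phi_k(w_1,\dots,w_m)=2\sum_{\sigma\in H_*}\operatorname{sgn}(\sigma)f_k(w_{\sigma(1)},\dots,w_{\sigma(m)}).$$
The SGSC $\hat\mu^{(n)}$ is the U-statistic obtained by symmetrizing $\frac14\phi_1(x_{11},\dots,x_{1m})\,\phi_2(x_{21},\dots,x_{2m})$. It is computed from $n$ independent copies of $(X_1,X_2)$, and its expectation is the GSC.

For independent $W_i\sim P$, define
$$g_{k,P}(x,y)=\mathrm E\,\phi_k(x,y,W_3,\dots,W_m).\tag{2.1}$$
This function is symmetric and integrates to zero in each argument under $P$. Let $G_{k,P}$ be its integral operator on $L^2(P)$. The next result is standard.

**Proposition 2.1.** *Let $P_k\in\mathcal P_{d_k}$, and let $\lambda_{k1},\lambda_{k2},\dots$ be the eigenvalues of $G_{k,P_k}$.*

*(i) Under $P_1\otimes P_2$, with independent standard normal $\xi_{ij}$,*
$$n\hat\mu^{(n)}\rightsquigarrow\sum_{i,j}\lambda_{1i}\lambda_{2j}(\xi_{ij}^2-1).\tag{2.2}$$

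*(ii) Let $a\in L_0^2(P_1)$ satisfy $G_{1,P_1}a=0$, and let $b\in L_0^2(P_2)$. Suppose $\{Q_\delta\}$ is quadratic mean differentiable at $Q_0=P_1\otimes P_2$ with score $a(x_1)b(x_2)$. Then (2.2) also holds under $Q_{\delta_0/\sqrt n}$, for every $\delta_0$.*

**Definition 2.1.** The SGSC is

- *asymptotically distribution-free* if the limit (2.2) is the same nondegenerate law for all $P_1,P_2$;
- *studentizable* if the limit is the law of $c(P_1,P_2)Z$, for a fixed nondegenerate $Z$ and a real function $c\not\equiv0$;
- *locally omnibus* if $G_{k,P}$ is injective on $L_0^2(P)$ for $k=1,2$ and all $P\in\mathcal P_{d_k}$.

By Proposition 2.1(ii), a test that is not locally omnibus has limiting power equal to its size along some dependence alternatives, however large $\delta_0$ is. The conclusion of Theorem 5.3 in Shi et al. (2022b) then fails for it. An exactly distribution-free SGSC is either asymptotically distribution-free or has a degenerate limit, and in the latter case it is not locally omnibus.

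The two vectors play symmetric roles, so we focus on the first. Write $d,\phi,g_P,G_P$ for $d_1,\phi_1,g_{1,P},G_{1,P}$, and let $s_1(P)\ge s_2(P)\ge\cdots$ be the singular values of $G_P$.

**Lemma 2.1.** *If the SGSC is studentizable, there are $P_0\in\mathcal P_d$ with $s_1(P_0)>0$ and a function $\gamma\ge0$ such that*
$$s_j(P)=\gamma(P)\,s_j(P_0)\quad\text{for all }j\text{ and all }P\in\mathcal P_d.\tag{2.3}$$
*If it is asymptotically distribution-free, then $\gamma\equiv1$.*

A kernel $f$ is *continuous off ties* if it is continuous at every tuple of distinct points. It is *orthogonally invariant* if $f(Ow_1,\dots,Ow_m)=f(w_1,\dots,w_m)$ for every orthogonal matrix $O$. The kernels of distance covariance and of the projection-averaging measures have both properties.

**Example 2.1.**

(a) Let $d_1=d_2=1$. Hoeffding's $D$ is proportional to the GSC with kernels $\frac14\mathbf 1\{w_5\text{ lies between }w_1\text{ and }w_2\}$. These are invariant and continuous off ties, and the SGSC is exactly distribution-free. With $F_P$ the distribution function, $G_P$ has eigenfunctions $\cos(\pi jF_P)$ and eigenvalues $-(\pi j)^{-2}$, $j\ge1$. Hence the SGSC is locally omnibus.

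(b) In any dimension, compose the kernels in (a) with a Borel injection $\mathbb R^{d_k}\to\mathbb R$, such as the digit interlacing used by Chatterjee (2022, Sec. 8). The SGSC remains exactly distribution-free and locally omnibus.

Part (b) shows that a negative result needs some hypothesis such as continuity off ties or invariance.

## 3 Continuous kernels

The first obstruction does not depend on the particular form (2.1).

**Definition 3.1.** A *continuous field* on a closed ball $K\subset\mathbb R^d$ is a bounded continuous function $(P,x,y)\mapsto g_P(x,y)$ on $\mathcal N(K)\times\{(x,y)\in K^2:x\ne y\}$ that is symmetric in $x,y$ and satisfies $\int g_P(x,y)\,P(dy)=0$. We use the notation $G_P$ and $s_j(P)$ for fields as well.

**Theorem 3.1 (Spectral gaps close).** *Consider a continuous field in dimension $d\ge2$.*

*(i) For every $r\ge1$,*
$$\inf_{P\in\mathcal P(K)}\{s_r(P)-s_{r+1}(P)\}=0.$$

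*(ii) For every nonempty open $\mathcal O\subset\mathcal P(K)$, there is an $M$ such that the infimum over $\mathcal O$ is zero for all $r\ge M$.*

The idea is that an open gap allows us to choose an element of the leading eigenspaces continuously in $P$. In the plane, two clusters of mass can trade places without colliding. Doing this at many scales, we find a law under which the chosen function averages to zero on each of many small clusters. A continuous kernel nearly annihilates such a function, which is a contradiction.

**Theorem 3.2 (Continuous GSCs).** *Let $d_1\ge2$ and let $f_1$ be continuous off ties. Whatever $m$, $d_2$ and $f_2$ are,*

*(i) the SGSC is not asymptotically distribution-free;*

*(ii) if it is studentizable, then $\sup_{P\in\mathcal P_d}\operatorname{rank}G_P<\infty$, so it is not locally omnibus.*

The finite-rank case in (ii) does occur.

**Example 3.1.** Let $d_1=d_2=d$ and $m=d+3$. Put $\Delta_{ij}=\det(w_i-w_j,w_5-w_j,\dots,w_m-w_j)$ and $f_k=\max(\Delta_{14}\Delta_{23},0)$. If $P$ has mean $\theta$ and covariance matrix $\Sigma$, then
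$$g_P(x,y)=4(d-1)!\,\det(\Sigma)\,(x-\theta)^\top\Sigma^{-1}(y-\theta).$$
The limit (2.2) is therefore a multiple of $\chi^2_{d^2}-d^2$, as for Pillai's trace after centering. Locally, the test responds only to linear functions of the two vectors.

**Remark 3.1.** Theorem 3.1 also covers GSCs of Kendall type, where $H_*$ is replaced by $\{(1),(1\,2)\}$. Here $\sqrt n\,\hat\mu^{(n)}$ has asymptotic null variance $4\|R_{1,P_1}\|^2\|R_{2,P_2}\|^2$, where
$$R_{k,P}(x)=\mathrm E\{f_k(x,W_2,W_3,\dots)-f_k(W_2,x,W_3,\dots)\}.$$
Under the assumptions of Theorem 3.2, $R_{1,P}(x)R_{1,P}(y)$ is a continuous field of rank at most one. The variance therefore cannot be a positive constant.

On the line, $(P,x)\mapsto F_P(x)$ is jointly continuous over nonatomic laws. No transformation can play this role in higher dimensions.

**Corollary 3.1.** *Let $d\ge2$ and let $T:\mathcal N(K)\times K\to\mathbb R^{d'}$ be continuous. If $T(P,\cdot)\sharp P$ is the same law for all $P\in\mathcal P(K)$, then that law is a point mass.*

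## 4 Orthogonally invariant kernels

We now drop continuity. The second obstruction comes from the finite order of the kernel, which forces a distribution-free spectrum to be that of a rank kernel on finitely many copies of an interval.

**Theorem 4.1 (Bounded multiplicities).** *If the SGSC is studentizable, there is an $N$ such that, for every $P\in\mathcal P_d$, each nonzero eigenvalue of $G_P$ has multiplicity at most $N$. If it is asymptotically distribution-free, one may take $N=2(m-1)$.*

In dimension at least three, spherical symmetry produces large multiplicities.

**Theorem 4.2 (Invariant GSCs).** *Let $f_1$ be orthogonally invariant, let the SGSC be studentizable, and let $P\in\mathcal P_d$ be spherically symmetric about the origin.*

*(i) If $d_1\ge3$, then $G_P$ annihilates every function $a(\|x\|)Y(x/\|x\|)$ in $L^2(P)$ for which $Y$ is a spherical harmonic of degree at least $N/2$.*

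*(ii) Let $d_1=2$, and suppose $f_1$ is continuous at almost every point, with respect to arc length, of every product of $m$ circles centered at the origin. Then $G_P$ has finite rank on the radial functions.*

*In either case, the SGSC is not locally omnibus.*

The condition in (ii) allows indicator kernels that compare interpoint distances, such as $\mathbf 1\{\max(\|w_1-w_5\|,\|w_2-w_5\|)\le\|w_6-w_5\|\}$.

**Remark 4.1.** The conclusion of (i) is false in the plane. Let $f_k$ indicate that the directions of $w_1$ and $w_2$ lie in the same one of the two arcs cut out by the directions of $w_5$ and $w_6$. The SGSC is invariant and exactly distribution-free. Its $g_P$ is a multiple of the kernel of Watson (1961), which responds to all nonzero angular frequencies but to no radial function.

## 5 Rank-based distance covariance

Let $U_d$ be the law on the unit ball with independent uniform radius and uniform direction. The center-outward distribution function $F_{k,\pm}$ of $X_k$ is the gradient of a convex function pushing the law of $X_k$ to $U_{d_k}$.

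Let the scores $J_k:[0,1)\to\mathbb R_{\ge0}$ be continuous, integrable and not identically zero. This includes the Wilcoxon, normal and sign scores. With $\mathbf J_k(u)=J_k(\|u\|)u/\|u\|$, rank-based distance covariance is
$$\mu_\pm(X_1,X_2)=\operatorname{dCov}^2\big(\mathbf J_1(F_{1,\pm}(X_1)),\,\mathbf J_2(F_{2,\pm}(X_2))\big).$$
For $d_1=d_2=1$ and Wilcoxon scores, it is a multiple of the Blum–Kiefer–Rosenblatt measure, a GSC of order six (Shi et al., 2022b, Remark 4.1).

**Theorem 5.1 (No unbiased estimator).** *Let $\max(d_1,d_2)\ge2$. For no sample size is there an estimator of $\mu_\pm$ that is unbiased over $\mathcal P_{d_1+d_2}$. In particular, $\mu_\pm$ is not a GSC of any order, for any permutation group.*

## 6 Conclusion

The multivariate SGSCs in use do not fail to be distribution-free through a poor choice of kernel. Among kernels continuous off ties, distribution-freeness and local power against all alternatives can be combined exactly when $d_1=d_2=1$. Among invariant kernels, they cannot be combined once one dimension is three or more.

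We have not removed the continuity condition from the planar case of Theorem 4.2. Theorems 3.2, 4.1 and 4.2 also use the product form of a GSC, and make no claim about arbitrary U-statistics.

## A Proofs

We shall repeatedly use the following formula. For even $q\ge2$,
$$\operatorname{tr}G_P^q=\int\Psi_q\,dP^{\otimes q(m-1)},\qquad \Psi_q=\prod_{i=1}^q\phi(x_i,x_{i+1},w_{i3},\dots,w_{im}),\quad x_{q+1}=x_1.\tag{A.1}$$
These traces determine the singular values, since a nonincreasing, nonnegative, square-summable sequence is determined by its even power sums.

### A.1 Proofs for Section 2

#### A.1.1 Proof of Proposition 2.1

Under independence, the conditional expectation of $\frac14\phi_1\phi_2$ given the observations indexed by $S\subset[m]$ factorizes. By antisymmetry, it vanishes unless $S$ meets both $\{1,4\}$ and $\{2,3\}$. So the first Hoeffding projection is zero, and the second is $\binom m2^{-1}g_{1,P_1}g_{2,P_2}$; compare Weihs et al. (2018). Part (i) follows from Serfling (1980, Sec. 5.5.2).

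For (ii), truncate the spectral expansion of the second projection. This approximates $n\hat\mu^{(n)}$ in $L^2$ under the null, arbitrarily well for large $n$, by a function of finitely many normalized sums of eigenfunctions with nonzero eigenvalues. These eigenfunctions are orthogonal to $a(x_1)b(x_2)$. By the central limit theorem and local asymptotic normality, $n\hat\mu^{(n)}$ and the log-likelihood ratio are asymptotically independent. Le Cam's third lemma gives the claim (van der Vaart, 1998, Theorems 6.6 and 7.2). ∎

#### A.1.2 Proof of Lemma 2.1

The $q$th cumulant of the limit (2.2) is $2^{q-1}(q-1)!\operatorname{tr}G_{1,P_1}^q\operatorname{tr}G_{2,P_2}^q$. Fix $(P_0,Q_0)$ with $c(P_0,Q_0)\ne0$, so that both operators are nonzero there. Put $\gamma(P)=|c(P,Q_0)/c(P_0,Q_0)|$. Then $\operatorname{tr}G_P^q=\gamma(P)^q\operatorname{tr}G_{P_0}^q$ for all even $q$, which gives (2.3). In the distribution-free case, take $c\equiv1$. ∎

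### A.2 Proofs for Section 3

#### A.2.1 A Borsuk–Ulam lemma

Consider a forest of $M$ complete binary trees of depth $L\ge1$, with roots $1,\dots,M$. Write $|u|$ for the depth of a vertex and $u^-$ for its parent. There are $h=M(2^L-1)$ non-leaf vertices, and the group $\Gamma$ of automorphisms fixing each root has order $2^h$.

Let $\mathbb T$ be the set of arrays $e=(e_u)$ of unit vectors in $\mathbb R^2$, indexed by the non-root vertices, in which siblings carry opposite values. It is a torus of dimension $h$. Let $V_1$ be the space of real arrays with the same indexing and the same constraint, and let $V_0=\{t\in\mathbb R^M:\sum_it_i=0\}$.

The group $\{\pm1\}\times\Gamma$ acts on $X=S^{M-1}\times\mathbb T$ and on $V=V_0\oplus V_1$. The sign multiplies elements of $S^{M-1}$ and of $V$, while $\Gamma$ permutes the entries of arrays in $\mathbb T$ and $V_1$.

**Lemma A.1.** *Every continuous equivariant map $X\to V$ has a zero.*

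*Proof.* The action on $X$ is free. Indeed, a nontrivial automorphism sends a moved vertex of least depth to its sibling, which carries the opposite vector. Equivariant maps are therefore sections of a vector bundle over the closed quotient manifold. Both the rank of this bundle and the dimension of its base equal $M-1+h$.

Fix a linear isomorphism $\Lambda:\mathbb R^{M-1}\to V_0$, write $e_u^{(1)}$ for the first coordinate of $e_u$, and consider the equivariant map
$$(v,e)\mapsto\big(\Lambda(v_2,\dots,v_M),\ (v_1e_u^{(1)})_u\big).$$
It vanishes exactly when $v=(\pm1,0,\dots,0)$ and every $e_u=(0,\pm1)$. These $2^{h+1}$ zeros are nondegenerate, and they form one orbit of the free action. So the corresponding section meets the zero section once, transversally.

A continuous section without zeros could be approximated by a smooth one without zeros. This would contradict the homotopy invariance of intersection numbers modulo 2 (Hirsch, 1976, Chap. 5). ∎

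#### A.2.2 Proof of Theorem 3.1

Let $D_1,\dots,D_M\subset K$ be closed balls of radius $\rho/2$, with centers $z_1,\dots,z_M$ at least $2\rho$ apart. Let $\mathcal C$ be the convex set of laws in $\mathcal P(K)$ that give mass $1/M$ to each ball. We prove that
$$\inf_{P\in\mathcal C}\{s_r(P)-s_{r+1}(P)\}=0\quad\text{for every }r\ge M.\tag{A.2}$$
Part (i) is the case $M=1$. For (ii), approximate a member of $\mathcal O$ in Wasserstein distance by the uniform law on $M$ distinct interior points of $K$. Then $\mathcal C\subset\mathcal O$ for small $\rho$.

Suppose that, contrary to (A.2), the gap is at least $\delta>0$ throughout $\mathcal C$.

**Step I. A continuous choice of functions.** For $P\in\mathcal C$ with density $p$, let $A_P$ be the operator on $L^2(K,dx)$ with kernel $\sqrt{p(x)}\,g_P(x,y)\sqrt{p(y)}$. Multiplication by $\sqrt p$ identifies it with the direct sum of $G_P$ and a zero operator. By dominated convergence, $P\mapsto A_P$ is continuous from total variation to the Hilbert–Schmidt norm.

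Because of the gap, the spectral projection $\Pi_P$ for the $r$ largest eigenvalues of $A_P^2$ is norm continuous. Its ranges form a vector bundle of rank $r$ over the convex metric space $\mathcal C$. A vector bundle over a contractible paracompact space is trivial. Since $r\ge M$, there are linear isometries $I_P:\mathbb R^M\to\operatorname{ran}\Pi_P$ that depend continuously on $P$.

For $v\in S^{M-1}$, put $\psi_{P,v}=p^{-1/2}I_Pv$. This is a combination of eigenfunctions of $G_P$ whose eigenvalues have modulus at least $\delta$. As $G_P1=0$, we have, in $L^2(P)$,
$$\|\psi_{P,v}\|=1,\qquad\int\psi_{P,v}\,dP=0,\qquad\|G_P\psi_{P,v}\|\ge\delta.\tag{A.3}$$

**Step II. Nested clusters.** Regard $\mathbb R^2$ as a subspace of $\mathbb R^d$; this is the only use of $d\ge2$. Fix $L$. For $e\in\mathbb T$, define recursively
$$z_u=z_{u^-}+\rho4^{-|u|}e_u,$$
and let $D_u$ be the closed ball with center $z_u$ and radius $\rho4^{-|u|}/2$. Each ball lies in that of its parent. Distinct balls of depth $\ell$ are at least $\rho4^{-\ell}$ apart.

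Let $P_e$ be uniform on the union of the leaf balls. Then $P_e\in\mathcal C$ and $P_e(D_u)=2^{-|u|}/M$. The map $e\mapsto P_e$ is $\Gamma$-invariant and continuous in total variation.

**Step III. Vanishing cluster means.** Let $\bar\psi_u$ be the mean of $\psi_{P_e,v}$ over $D_u$ under $P_e$, that is,
$$\bar\psi_u=M2^{|u|}\big\langle I_{P_e}v,\ \mathbf 1_{D_u}\sqrt{p_e}\big\rangle.$$
It is continuous in $(v,e)$ and odd in $v$. The root means sum to zero by (A.3), and the mean at a parent is the average of those at its children. Hence
$$(v,e)\mapsto\big((\bar\psi_i)_{i\in[M]},\ (\bar\psi_u-\bar\psi_{u^-})_u\big)$$
is a continuous equivariant map $X\to V$. Lemma A.1 gives a zero. We thus obtain a law $P_L$ and a function $\psi_L$ that satisfy (A.3), with $\psi_L$ integrating to zero over every leaf ball.

**Step IV. The contradiction.** Pass to a subsequence along which $P_L$ converges weakly to some $P_\infty$. Fix $\ell$ and put $\eta=\rho4^{-\ell}/2$. For $L\ge\ell$, an open ball of radius $\eta$ meets at most one ball of depth $\ell$, so its $P_L$-mass is at most $2^{-\ell}$. As $\ell$ is arbitrary, $P_\infty$ is nonatomic.

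The subsequence and its limit form a compact subset of $\mathcal N(K)$. Hence the functions $g_{P_L}$ have a common modulus of continuity $\omega$ on $\{\|x-y\|\ge\eta\}$.

Fix $x\in K$ and split the integral $\int g_{P_L}(x,y)\psi_L(y)\,P_L(dy)$ as follows. At most one ball of depth $\ell$ is closer than $\eta$ to $x$. By the Cauchy–Schwarz inequality, it contributes at most $\|g\|_\infty2^{-\ell/2}$. On every leaf ball $D_u$ outside it, we may subtract $g_{P_L}(x,z_u)$ from the kernel, by Step III. Therefore
$$\delta\le\sup_x|G_{P_L}\psi_L(x)|\le\|g\|_\infty2^{-\ell/2}+\omega(\rho4^{-L}).$$
Letting $L\to\infty$ and then $\ell\to\infty$ gives a contradiction. ∎

#### A.2.3 Proof of Theorem 3.2

Assume (2.3), and let $K$ contain the support of $P_0$. Suppose $P_j\to P$ in $\mathcal N(K)$, $x_j\to x$ and $y_j\to y\ne x$. Then $\delta_{x_j}\otimes\delta_{y_j}\otimes P_j^{\otimes(m-2)}$ converges weakly to a law under which ties have probability zero. Since $\phi$ is bounded on $K^m$ and continuous off ties, $g_{P_j}(x_j,y_j)\to g_P(x,y)$. So (2.1) is a continuous field. The same argument, applied to (A.1), shows that
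$$\gamma(P)^2=\operatorname{tr}G_P^2\big/\operatorname{tr}G_{P_0}^2\tag{A.4}$$
is weakly continuous on $\mathcal P(K)$.

As $G_{P_0}$ is compact and nonzero, $s_r(P_0)>s_{r+1}(P_0)$ for some $r$. If $\gamma\equiv1$, this contradicts Theorem 3.1(i), which proves (i).

If $G_{P_0}$ has infinite rank, there are arbitrarily large such $r$. Each of these gaps is bounded below on the open set $\{\gamma>1/2\}$, contradicting Theorem 3.1(ii). So $G_{P_0}$ has finite rank, and (2.3) gives (ii). ∎

#### A.2.4 Proof of Corollary 3.1

If the common law is not a point mass, some bounded continuous function $a$ has variance one under it. Put
$$R_P(x)=a(T(P,x))-\int a(T(P,y))\,P(dy).$$
Since $K$ is compact, this function is jointly continuous. Then $R_P(x)R_P(y)$ is a continuous field with $s_1=1$ and $s_2=0$ on $\mathcal P(K)$, contradicting Theorem 3.1(i). ∎

### A.3 Proofs for Section 4

#### A.3.1 Proof of Theorem 4.1

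Assume (2.3). All points below lie in the interior of a fixed ball $K$, chosen so that this interior contains the support of $P_0$.

**Step I. Passing to finite sets.** Call a finite set $Z$ *regular* if every $m$-tuple of distinct points of $Z$ is a Lebesgue point of $\phi$. Independent points with absolutely continuous laws almost surely form a regular set. Let $t_q(Z)$ be the average of $\Psi_q$ over tuples of distinct points of $Z$, and put $C_q=(qm)^2\sup_{K^m}|\phi|^q$.

Let $P_{Z,\rho}$ be uniform on the balls of radius $\rho$ around the points of a regular set $Z$. In (A.1), two arguments fall in the same ball with probability at most $(qm)^2/(2|Z|)$. When they do not, the Lebesgue point property applies to each factor. Hence
$$\limsup_{\rho\to0}\big|\operatorname{tr}G_{P_{Z,\rho}}^q-t_q(Z)\big|\le C_q/|Z|.$$
Now let $Z_L$ be regular sets with $|Z_L|\to\infty$, such that $t_q(Z_L)$ converges for every even $q$. Apply (2.3) to $P_{Z_L,\rho_L}$, with $\rho_L\to0$ fast enough. The case $q=2$ shows that the scale factors converge to some $\gamma_*\ge0$, and so
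$$\lim_Lt_q(Z_L)=\gamma_*^q\operatorname{tr}G_{P_0}^q\quad\text{for all even }q.\tag{A.5}$$
If $\gamma\equiv1$, then $\gamma_*=1$.

**Step II. Extracting a rank kernel.** By the law of large numbers for U-statistics, a large sample from $P_0$ provides a regular set $A=\{a_1,\dots,a_M\}$ with $t_2(A)>C_2/M$.

Fix $L$ and a large integer $R$. Draw points $x_{ij}$, $i\in[M]$, $j\in[R]$, independently and uniformly from small balls of a common radius around the $a_i$. If the radius is small enough, then with positive probability these points form a regular set and
$$|\phi(x_{i_1j_1},\dots,x_{i_mj_m})-\phi(a_{i_1},\dots,a_{i_m})|\le1/L\quad\text{whenever }i_1,\dots,i_m\text{ are distinct}.\tag{A.6}$$
Fix such points. Color each subset $\{j_1<\dots<j_m\}$ of $[R]$ by the array
$$\big(\phi(x_{i_1j_{\pi(1)}},\dots,x_{i_mj_{\pi(m)}})\big)_{i,\pi},$$
rounded to multiples of $1/L$. Here $i$ ranges over $[M]^m$ and $\pi$ over the permutations of $[m]$. The number of colors is bounded independently of $R$. By Ramsey's theorem, if $R$ is large enough, there are $L$ indices all of whose $m$-subsets have the same color $c_L(i;\pi)$. Let $Z_L$ consist of the corresponding $ML$ points. Pass to a subsequence along which $c_L$ converges to an array $c_*$.

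On $[M]\times[0,1]$ with the uniform law, define
$$\phi_*\big((i_1,u_1),\dots,(i_m,u_m)\big)=c_*\big(i;\text{ranks of }u_1,\dots,u_m\big).$$
This kernel inherits the permutation symmetries of $\phi$. Through (2.1), it defines a self-adjoint operator $G_*$.

Draw a tuple of fixed length from $Z_L$ without replacement. Its second indices are distinct with probability tending to one. Given that they are, their ranks are uniform, and the first indices are independent, uniform, and independent of the ranks. Thus $t_q(Z_L)\to\operatorname{tr}G_*^q$. By (A.5), $G_*$ has singular values $\gamma_*s_j(P_0)$.

By (A.6), $\phi_*$ equals $\phi(a_{i_1},\dots,a_{i_m})$ when the first indices are distinct. It follows that $\operatorname{tr}G_*^2\ge t_2(A)-C_2/M>0$, so $\gamma_*>0$. The set $A$ served only this purpose. When $\gamma\equiv1$, we may therefore omit (A.6) and take $M=1$.

**Step III. Multiplicities of a rank kernel.** View $G_*$ as an operator on $L^2([0,1];\mathbb R^M)$. Its kernel is obtained by integrating a function of ranks over $m-2$ uniform variables. So it equals one matrix polynomial $B_+(u,v)$ for $v<u$ and another, $B_-(u,v)$, for $v>u$, each of degree at most $m-2$.

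Write $G_*=B+W$, where $B$ has kernel $B_-$ on the whole square. Then $B$ has rank at most $M(m-1)$. The operator $W$ has the bounded Volterra kernel $\mathbf 1\{v<u\}(B_+-B_-)$, so $\lambda-W$ is invertible for all $\lambda\ne0$.

If $G_*\psi=\lambda\psi$ with $\lambda\neq0$, then $\psi=(\lambda-W)^{-1}B\psi$. The eigenspace therefore has dimension at most $M(m-1)$. Counting $\lambda$ and $-\lambda$, each nonzero singular value of $G_*$ has multiplicity at most $N=2M(m-1)$. Since $\gamma_*>0$, the same holds for $G_{P_0}$, and by (2.3) for every $G_P$. ∎

#### A.3.2 Proof of Theorem 4.2

(i) The operator $G_P$ commutes with the orthogonal group. So it preserves the isotypic subspace $E_\ell$ spanned by products of radial functions and spherical harmonics of degree $\ell$. If $G_P$ is nonzero on $E_\ell$, it has an eigenspace there with nonzero eigenvalue. This eigenspace contains a copy of the irreducible space of harmonics of degree $\ell$, whose dimension is at least $2\ell+1$ when $d\ge3$. Theorem 4.1 gives $2\ell+1\le N$.

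(ii) Let $K$ be a centered disc containing the support of $P$. Let $\mathcal S$ be the set of spherically symmetric laws on $K$ with no atom at the origin. For $Q\in\mathcal S$, let $\bar G_Q$ be the radial part of $G_Q$. Suppose that $\bar G_P$ has infinite rank.

By Fubini's theorem, $\phi$ is $Q^{\otimes m}$-almost everywhere continuous for every $Q\in\mathcal S$. So (A.4) extends $\gamma$ to a weakly continuous function on $\mathcal S$. The operator $\bar G_Q$ arises through (2.1) from the average of $\phi$ over independent rotations of its arguments. By dominated convergence, this average is continuous on $(K\setminus\{0\})^m$. Hence the even traces of $\bar G_Q$ are weakly continuous too.

Choose a convex open neighborhood $\mathcal U\subset\mathcal S$ of $P$ on which $\gamma>0$. Let $r$ be any index with $s_r(P_0)>s_{r+1}(P_0)$, and define $A_Q$ and $\Pi_Q$ on $\mathcal U\cap\mathcal P(K)$ as in Section A.2.2. Since $\phi$ is bounded, both are continuous in total variation. They commute with the projection $\Pi_{\rm rad}$ onto radial functions. The integer $\operatorname{tr}(\Pi_Q\Pi_{\rm rad})$ is therefore constant on this convex set.

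It follows that the nonzero singular values of $\bar G_Q$ are $\gamma(Q)\tau_j$, for a fixed infinite sequence of positive numbers $\tau_j$. By density and continuity of the traces, this holds for all $Q\in\mathcal U$. But $\mathcal U$ contains a law supported on finitely many circles, for which the space of radial functions is finite-dimensional. This is a contradiction.

In both cases, $G_P$ annihilates a nonzero element of $L_0^2(P)$. ∎

### A.4 Proof for Section 5

#### A.4.1 Proof of Theorem 5.1

Assume $d=d_1\ge2$. Choose $u_0$ with $0<\|u_0\|<1$ and $J_1(\|u_0\|)>0$. Put
$$\Theta(u)=u+\frac{u-u_0}{\|u-u_0\|},$$
the gradient of the convex function $\|u\|^2/2+\|u-u_0\|$. The law $\Theta\sharp U_d$ belongs to $\mathcal P_d$ and is supported in $\{\|x-u_0\|\ge1\}$.

Let $\beta$ be uniform on the open ball $B$ with center $u_0$ and radius $1/2$. For $0<\varepsilon<1$, let $P_\varepsilon=(1-\varepsilon)\Theta\sharp U_d+\varepsilon\beta$. Write $F_\varepsilon$ for its center-outward distribution function, and put $S_\varepsilon=\mathbf J_1\circ F_\varepsilon$.

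**Step I. The image of $B$ shrinks to $u_0$.** Let $\pi_\varepsilon$ be the law of $(X,F_\varepsilon(X))$ for $X\sim P_\varepsilon$. It is an optimal plan for the quadratic cost, so its support is a monotone set. By stability of optimal plans (Villani, 2009, Theorem 5.20) and uniqueness of the limiting plan, $\pi_\varepsilon$ converges as $\varepsilon\to0$ to the law of $(\Theta(U),U)$, $U\sim U_d$. Every point $(\Theta(u),u)$ with $\|u\|<1$ and $u\ne u_0$ is thus a limit of support points of $\pi_\varepsilon$.

Suppose that support points with first coordinate in $B$ converge, along a sequence $\varepsilon\to0$, to $(x_*,u_*)$ with $u_*\ne u_0$. Let $e=(u_*-u_0)/\|u_*-u_0\|$ and $u=(u_*+u_0)/2$. Monotonicity gives $e^\top(x_*-\Theta(u))\ge0$. But $e^\top(x_*-u_0)\le1/2$, whereas $e^\top(\Theta(u)-u_0)>1$. Hence
$$\operatorname*{ess\,sup}_{x\in B}\|F_\varepsilon(x)-u_0\|\to0.\tag{A.7}$$
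In particular, for all $\varepsilon$ up to some $\varepsilon_0>0$, the norm $\|S_\varepsilon\|$ lies between two fixed positive constants almost everywhere on $B$.

**Step II. Unbiasedness forces polynomial dependence on $\varepsilon$.** For a signed measure $\nu$ of total mass zero, put $\mathcal E(\nu)=-\iint\|w-w'\|\,\nu(dw)\nu(dw')$.

Let $Q=U_{d_2}$, whose center-outward distribution function is the identity. Choose $u'\neq0$ with $J_2(\|u'\|)>0$. Let $\nu'$ be the difference of the conditional laws of $Q$ on small balls around $u'$ and $-u'$, so that $\mathcal E(\mathbf J_2\sharp\nu')>0$.

Let $\nu$ have total mass zero and a bounded density supported in $B$. For $|\eta|$ below a small multiple of $\varepsilon$, the measure $P_\varepsilon\otimes Q+\eta\,\nu\otimes\nu'$ belongs to $\mathcal P_{d_1+d_2}$ and has marginals $P_\varepsilon$ and $Q$. Squared distance covariance is the integral of $\|w_1-w_1'\|\|w_2-w_2'\|$ against two copies of the joint law minus the product of its marginals. Thus
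$$\mu_\pm=\eta^2\,\mathcal E(S_\varepsilon\sharp\nu)\,\mathcal E(\mathbf J_2\sharp\nu').$$
Suppose an unbiased estimator based on $n$ observations exists. Its expectation is a polynomial of degree at most $n$ in $(\varepsilon,\eta)$. The coefficients are finite because the estimator is integrable under $(P_{1/2}\otimes Q)^{\otimes n}$. So $\varepsilon\mapsto\mathcal E(S_\varepsilon\sharp\nu)$ is a polynomial of degree at most $n$.

**Step III. The image of $B$ is too small.** Choose $B'\subset B$ of full measure such that, for all rational $\varepsilon\in(0,\varepsilon_0]$, its points are Lebesgue points of $S_\varepsilon$ and satisfy the bounds of Step I. For $x,x'\in B'$, take $\nu$ to be the difference of the uniform laws on balls shrinking to $x$ and to $x'$. Then
$$\mathcal E(S_\varepsilon\sharp\nu)\to2\|S_\varepsilon(x)-S_\varepsilon(x')\|.$$
On these rationals, $\|S_\varepsilon(x)-S_\varepsilon(x')\|$ therefore agrees with a polynomial of degree at most $n$. This polynomial is bounded on $[0,\varepsilon_0]$ uniformly in $x,x'$, and it vanishes at zero by (A.7). All norms on polynomials of degree at most $n$ are equivalent, so
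$$\|S_\varepsilon(x)-S_\varepsilon(x')\|\le C\varepsilon,$$
with $C$ independent of $x,x'\in B'$.

Since $\|S_\varepsilon\|$ is bounded below, the directions of the points $F_\varepsilon(x)$, $x\in B'$, lie in a spherical cap of radius $O(\varepsilon)$. By (A.7), their norms lie in an interval of length $o(1)$. So $F_\varepsilon(B')$ is contained in a set of $U_d$-measure $o(\varepsilon^{d-1})$. As $F_\varepsilon\sharp P_\varepsilon=U_d$, that measure is at least $P_\varepsilon(B')=\varepsilon$. This is impossible for $d\ge2$. ∎
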